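# AFFINE PERTURBATIONS AND THE STABILITY OF COMPACT FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

Guddat, Jongen and Rückmann showed that a compact feasible set

$$M[H,G]=\{x\in\mathbf R^n \mid H(x)=0,\ G(x)\ge 0\},\qquad H\in C^2,\ G\in C^1,$$

keeps its homeomorphism type under all $C^1$-small perturbations exactly when the Mangasarian–Fromovitz constraint qualification (MFCQ) holds. We sharpen this as follows.

(A) Under the same hypotheses it suffices to test small *affine* perturbations on a compact neighborhood of the feasible set, with one common affine function for all inequalities. The inequalities may be indexed by a compact metric space. For $C^1$ data, MFCQ holds if and only if the sum of the Čech Betti numbers stays finite and constant under these perturbations.

(B) This rests on a theorem about tangent affine sections of compact sets.

(C) No linear space of smooth functions of dimension less than $n+1$ can replace the affine functions.

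## 1. Introduction, main results

Fix integers $0\le m<n$, the set $I=\{1,\dots,m\}$ and a nonempty compact metric space $J$. A *system* $\sigma=(H,G)$ consists of functions $h_i,g_j\in C^1(\mathbf R^n,\mathbf R)$, $i\in I$, $j\in J$, such that $g_j(x)$ and $Dg_j(x)$ are continuous in $(x,j)$. We put

$$M[\sigma]=\{x\mid h_i(x)=0,\ g_j(x)\ge0,\ i\in I,\ j\in J\},\qquad J_0(x)=\{j\mid g_j(x)=0\}.$$

Finite $J$ gives the usual nonlinear programs; if there is no inequality, add $1\ge0$. Infinite $J$ covers semi-infinite constraints and matrix inequalities.

**(MFCQ)** holds at $x\in M[\sigma]$ if $DH(x)$ has rank $m$ and some $\xi\in\ker DH(x)$, called an *MF-vector*, satisfies $Dg_j(x)\xi>0$ for all $j\in J_0(x)$.

For compact $K\subset\mathbf R^n$ write $M_K[\sigma]=M[\sigma]\cap K$. Let $\|\sigma\|_K$ be the supremum on $K$ of all $|h_i|,|Dh_i|,|g_j|,|Dg_j|$.

The Stability Theorem of Guddat, Jongen and Rückmann [9, Theorem B] concerns finite $J$, $H\in C^2$ and compact $M[\sigma]$. It says that (MFCQ) holds throughout $M[\sigma]$ if and only if all such systems in some strong $C^1$-neighborhood of $\sigma$ have homeomorphic feasible sets. Jongen, Twilt and Weber [13] extended it to semi-infinite constraints. Later work treats noncompact sets [11], generalized semi-infinite constraints [19] and complementarity constraints [12].

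These results allow arbitrary $C^1$-small perturbations. The necessity proof in [9] depends on that freedom: it smooths the data and uses cut-off functions to isolate one nondegenerate singular point. It therefore does not decide whether, for example, a polynomial system that is stable under changes of its coefficients satisfies (MFCQ).

Small families of perturbations are known to suffice for *metric* stability; see Robinson [16] and Dontchev, Lewis and Rockafellar [5]. Topological stability within the class of linear systems was studied by Goberna and López [8]. For nonlinear systems, right-hand side perturbations are not enough. The constraint $x^3(1-x)\ge b$ defines an interval for all small $b$, yet it violates (MFCQ) for $b=0$.

We show that affine perturbations are enough. Let $\mathcal A$ be the space of affine functions $\ell(x)=a\cdot x+b$, identified with the pairs $(a,b)$. Let $K$ be a compact neighborhood of $M[\sigma]$. For $p=(p_0,\dots,p_m)\in\mathcal A^{m+1}$ let $\sigma_p$ be the system $(h_i-p_i,\ g_j-p_0)$, and put

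$$M(p)=M_K[\sigma_p]=\{x\in K\mid h_i(x)=p_i(x),\ g_j(x)\ge p_0(x),\ i\in I,\ j\in J\}.\tag{1.1}$$

Two choices of $K$ give the same sets for $p$ near $0$. The family has $(m+1)(n+1)$ parameters, however many inequalities there are.

For a compact set $Z$ let $\beta(Z)\le\infty$ be the total dimension of its Čech cohomology over $\mathbf k=\mathbf Z/2$. Two smoothness conditions will be used, and only where stated:

**(L1)** $DH$ is locally Lipschitzian. This holds if $H\in C^2$ or $m=0$.

**(L2)** $Dg_j$ is Lipschitzian on bounded sets, uniformly in $j$.

**THEOREM A (Affine Stability Theorem).** *Let $M=M[\sigma]$ be compact and let $K$ be a compact neighborhood of $M$. The following are equivalent.*

a. *(MFCQ) holds at every point of $M$.*

b. *$M_K[\tilde\sigma]$ is homeomorphic to $M$ whenever $\|\tilde\sigma-\sigma\|_K$ is sufficiently small.*

c. *$\beta(M(p))=\beta(M)<\infty$ for all $p\in\mathcal A^{m+1}$ near $0$.*

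*Under (L1) they are also equivalent to:*

d. *$M(p)$ is homeomorphic to $M$ for all $p\in\mathcal A^{m+1}$ near $0$.*

*Under (L1) and (L2) they are also equivalent to:*

e. *$M(p)$ is homotopy equivalent to $M$ for all $p\in\mathcal A^{m+1}$ near $0$.*

The equivalence of a and b is essentially that of [9, 13]. The new assertions are that each of c, d, e implies a. In particular, d ⇒ a strengthens [9, Theorem B] with no additional hypothesis (Remark 3.1). We do not treat noncompact feasible sets or the constraint types of [12, 19].

An affine perturbation can neither smooth the data nor be localized, and Sard's theorem fails for $C^1$ functions [20]. We therefore use no normal forms. We regard the sets (1.1) as sections of a single compact set.

**DEFINITION 1.1.** For compact $X\subset\mathbf R^n\times\mathbf R^k$ and $p\in\mathcal A^k$ put $X_p=\{x\mid(x,p(x))\in X\}$. The *family of sections* of $X$ is the proper map

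$$\pi:\{(x,p)\mid x\in X_p\}\to\mathcal A^k,\qquad \pi(x,p)=p.$$

We call $p$ *tangent* to $X$ if there are $\bar x\in X_p$, $\lambda\in\mathbf R^k\setminus\{0\}$ and $L\in C^1(\mathbf R^n,\mathbf R)$ such that

$$L(\bar x)=0,\qquad DL(\bar x)=0,\qquad \lambda\cdot(z-p(x))\le L(x)\quad\text{for all }(x,z)\in X.\tag{1.2}$$

**THEOREM B (Section Theorem).** *Let $X\subset\mathbf R^n\times\mathbf R^k$ be compact and $\Omega\subset\mathcal A^k$ open. Let $\Sigma$ be a relatively closed subset of $\Omega$ whose elements are tangent to $X$, and suppose that $\pi$ is topologically locally trivial over $\Omega\setminus\Sigma$. If $\beta(X_p)$ is finite and constant on $\Omega$, then $\Sigma=\varnothing$.*

Recovering a set from its sections is the idea of the Radon transform, for the Euler characteristic (Viro [18], Schapira [17]) and for sheaves (Brylinski [2], Gao [7]). Our Lemma 2.5 is a local computation of this kind. However, Euler calculus needs tame sets. The sheaf transform detects failure of local constancy, which need not change the size of any stalk. For instance, all stalks of $\mathbf k_{(-\infty,0)}\oplus\mathbf k_{[0,\infty)}$ are isomorphic. We bridge this gap by a parity argument: constancy of $\beta$ forces cohomology classes to change in pairs, whereas a tangency contributes exactly one class.

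The last theorem shows that $\mathcal A$ has the least possible dimension.

**THEOREM C (Dimension Theorem).** *Let $\mathcal L\subset C^\infty(\mathbf R^n,\mathbf R)$ be a linear space of dimension at most $n$, and let $0\le m<n$. There is a smooth system with $m$ equalities, one inequality and compact feasible set $M$ such that (MFCQ) fails at a point of $M$, although the set (1.1) is homeomorphic to $M$ for all $p\in\mathcal L^{m+1}$ near $0$.*

Section 2 collects the lemmas. Section 3 contains the proofs of the theorems and some remarks. Section 4 gives applications to polynomial constraints and Kuhn–Tucker points.

## 2. Lemmas and preliminaries

By compactness, any neighborhood of $M_K[\sigma]$ contains $M_K[\tilde\sigma]$ once $\|\tilde\sigma-\sigma\|_K$ is small. We use this without comment. The first lemma is standard.

**LEMMA 2.1.** (i) *(MFCQ) fails at $\bar x\in M[\sigma]$ if and only if $DL(\bar x)=0$ for some finite sum*

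$$L=\sum_{i\in I}\lambda_ih_i+\sum_{j\in J_0(\bar x)}\mu_jg_j,\qquad \mu_j\ge0,\quad(\lambda,\mu)\ne0.\tag{2.1}$$

(ii) *The systems $\sigma$ satisfying (MFCQ) throughout $M_K[\sigma]$ form an open set for $\|\cdot\|_K$.*

PROOF. (i) This is clear if $DH(\bar x)$ has rank less than $m$. Otherwise, by separation, an MF-vector exists exactly when the compact convex hull of the active gradients $Dg_j(\bar x)$ misses the span of the $Dh_i(\bar x)$.

(ii) Let $\sigma_\nu\to\sigma$ and $M_K[\sigma_\nu]\ni x_\nu\to\bar x$. Project an MF-vector at $\bar x$ onto $\ker DH_\nu(x_\nu)$. Indices active at $x_\nu$ accumulate only in $J_0(\bar x)$, so for large $\nu$ the projection is an MF-vector at $x_\nu$. ∎

The next lemma adapts the flow argument of [9, 13] to $C^1$ equality constraints and keeps track of parameters.

**LEMMA 2.2.** *Suppose that $M=M_K[\sigma]$ lies in $\operatorname{int}K$ and that (MFCQ) holds throughout $M$. Then $\beta(M)<\infty$. For $\|\tilde\sigma-\sigma\|_K$ small there are homeomorphisms $\Psi_{\tilde\sigma}:M\to M_K[\tilde\sigma]$ such that $\Psi_{\tilde\sigma}(x)$ is continuous in $(\tilde\sigma,x)$.*

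PROOF. We may assume $M\neq\varnothing$.

*Equalities.* Let $N\supset M$ be the $C^1$-manifold of zeros of $H$ in $\operatorname{int}K$ at which $DH$ has rank $m$. Choose a smooth matrix function $E$ so close to $DH^T$ on $M$ that $DH\cdot E$ is nonsingular there. The map $(y,z)\mapsto y+E(y)z$ on $N\times\mathbf R^m$ is injective on the compact set $M\times\{0\}$ and is a local diffeomorphism at its points. Hence it is a diffeomorphism near that set.

Let $\tau$ be the first component of its inverse. For the same reason, $(\tau,H)$ gives $C^1$-coordinates $(y,z)$ near $M$. We may take them to be defined, within $K$, on a neighborhood of the compact closure of $N_1\times Z$. Here $N_1$ is an open neighborhood of $M$ in $N$, and $Z$ is an open ball about $0\in\mathbf R^m$.

For $\tilde\sigma$ near $\sigma$, the map $z\mapsto z-\tilde H(y,z)$ contracts $\overline Z$ into $Z$. So the zero set of $\tilde H$ in $N_1\times Z$ is the graph of a $C^1$-map $\tilde z:N_1\to Z$. It is continuous in $(\tilde\sigma,y)$ and tends to zero in the $C^1$-sense as $\tilde\sigma\to\sigma$. On $N_1$ put

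$$\tilde\gamma_j(y)=\tilde g_j(y,\tilde z(y)),\qquad\tilde\varphi=\min_j\tilde\gamma_j,\qquad\varphi=\min_jg_j .$$

Then $M_K[\tilde\sigma]$ is the graph of $\tilde z$ over $\{\tilde\varphi\ge0\}$.

*Inequalities.* Give $N_1$ a compatible smooth structure [10, Chapter 2]. A partition of unity yields a smooth, compactly supported vector field $\xi$ on $N_1$ which is an MF-vector on the compact set $S=\{\varphi=0\}$. By compactness there are $\kappa>0$ and a compact neighborhood $O$ of $S$ such that

$$Dg_j(y)\xi(y)\ge\kappa\quad\text{whenever } y\in O \text{ and } g_j(y)\le\varphi(y)+\kappa.$$

For $\tilde\sigma$ near $\sigma$ it follows that $D\tilde\gamma_j(y)\xi(y)>0$ whenever $y\in O$ and $\tilde\gamma_j(y)=\tilde\varphi(y)$. Thus $\tilde\varphi$ and $\varphi$ increase strictly along trajectories in $O$.

For small $\alpha>0$ the flow therefore embeds $S\times[-\alpha,\alpha]$ into $O$. The image $V$ of $S\times(-\alpha,\alpha)$ is open, by the intermediate value theorem. For $\tilde\sigma$ near $\sigma$ we have $\tilde\varphi>0$ on $M\setminus V$ and $\tilde\varphi<0$ outside $M\cup V$. So $\tilde\varphi$ has exactly one zero $\vartheta(\tilde\sigma,y)\in(-\alpha,\alpha)$ on each segment $\{y\}\times[-\alpha,\alpha]$, and $\vartheta$ is continuous.

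On each segment map $[0,\alpha]$ affinely onto $[\vartheta,\alpha]$, leave $M\setminus V$ fixed, and pass to the graph of $\tilde z$. This defines $\Psi_{\tilde\sigma}$.

Finally, $M$ is a retract of its neighborhood $(M\cup V)\times Z$, hence of a compact polyhedron. So $\beta(M)<\infty$. ∎

**LEMMA 2.3.** (i) *Under (L1), zero is a regular value of $H-q$ for almost all $q\in\mathcal A^m$.*

(ii) *Under (L1) and (L2), $\sigma_p$ satisfies (MFCQ) throughout $M_K[\sigma_p]$ for almost all $p\in\mathcal A^{m+1}$.*

PROOF. (i) If $q=(a_i,b_i)_{i\in I}$ is exceptional, then for some index $i$, point $x$ and numbers $\lambda_l$,

$$a_i=Dh_i(x)+\sum_{l\ne i}\lambda_l(Dh_l(x)-a_l),\qquad b_l=h_l(x)-a_l\cdot x\quad(l\in I).$$

For fixed $i$ this expresses $q$ as a locally Lipschitzian function of the $m(n+1)-1$ variables $x$ and $(\lambda_l,a_l)_{l\ne i}$. The image is a null set.

(ii) We use Minty's parametrization [15]. Put $\varphi=\min_jg_j$. Let $\Gamma$ be the set of pairs $(x,v)$ with $x\in K$ and $v\in\operatorname{conv}\{Dg_j(x)\mid g_j(x)=\varphi(x)\}$. By (L2) there is a constant $c$ such that

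$$\varphi(x')\le\varphi(x)+v\cdot(x'-x)+\tfrac c2|x'-x|^2\qquad\text{for }(x,v)\in\Gamma,\ x'\in K.$$

Adding two such inequalities gives $(v-v')\cdot(x-x')\le c|x-x'|^2$ on $\Gamma$. Hence $w=(c+1)x-v$ satisfies $|w-w'|\ge|x-x'|$, and $(x,v)\in\Gamma$ is a Lipschitzian function of $w$.

By (i) we need only consider those $p$ for which $\sigma_p$ admits a relation as in Lemma 2.1(i) with $\sum\mu_j=1$. For such $p$ there is $(x,v)\in\Gamma$ with

$$a_0=v+\sum_{i\in I}\lambda_i(Dh_i(x)-a_i),\qquad b_0=\varphi(x)-a_0\cdot x,\qquad b_i=h_i(x)-a_i\cdot x .$$

So $p$ is a locally Lipschitzian function of the $(m+1)(n+1)-1$ variables $w$ and $(\lambda_i,a_i)_{i\in I}$. Again the image is a null set. ∎

We write $\mathbb H^*$ for sheaf cohomology and $\mathbb H^*_c$ for cohomology with compact supports. Coefficients are $\mathbf k$ unless indicated. On compact sets both agree with Čech cohomology.

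A *complex* is an object of the bounded derived category of sheaves of $\mathbf k$-vector spaces. It is *locally constant* if its cohomology sheaves are. It is *constant* if it is isomorphic to the complex of constant sheaves given by a graded vector space with zero differential. Stalks may have infinite dimension.

We use the following facts, for locally compact subsets of Euclidean spaces [14, Chapters II, III].

**(S1)** For a decreasing sequence of compact sets, $\mathbb H^*(\bigcap Z_\nu)=\varinjlim\mathbb H^*(Z_\nu)$. Taking polyhedra for the $Z_\nu$ shows that a compact set has only countably many cohomology classes.

**(S2)** For $Z$ closed in $Y$ there is a long exact sequence $\cdots\to\mathbb H^i_c(Y\setminus Z)\to\mathbb H^i_c(Y)\to\mathbb H^i_c(Z)\to\cdots$.

**(S3)** The direct image with proper supports, $Rf_!$, is compatible with composition and base change. In particular, its stalks compute $\mathbb H^*_c$ of the fibres. For proper $f$ it equals $Rf_*$.

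**(S4)** On an open subset of Euclidean space, the cone of a morphism of locally constant complexes is locally constant. On a convex open set, every locally constant complex is constant.

**(S5)** Let $\rho:B\times\Delta\to B$ be the projection, where $\Delta$ is an open interval. Then $R\rho_!$ has the right adjoint $\rho^!=\rho^{-1}[1]$, and the counit $R\rho_!\rho^!\to\mathrm{id}$ is an isomorphism.

The next lemma will allow us to do without (L2) in part d of Theorem A. The finite rank argument in its proof is familiar from persistence theory [3].

**LEMMA 2.4.** *Let $N\subset\mathbf R^n$ be a bounded topological manifold of dimension $d\ge1$, possibly with boundary, and let $\varphi:N\to\mathbf R$ be continuous. Suppose that the sets $\{x\in N\mid\varphi(x)\ge\ell(x)\}$ are compact and mutually homeomorphic for all $\ell\in\mathcal A$ near $0$. Then they have finite $\beta$.*

PROOF. Choose countably many nonempty compact sets $N_\nu\subset N$ which include a neighborhood base of each point. The concave function $a\mapsto\min_{x\in N_\nu}(\varphi(x)-a\cdot x)$ has the supergradient $-x$ for every minimizer $x$. It is differentiable almost everywhere, so the minimizer is unique for almost all $a$. After subtracting a small linear function we may thus assume:

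$$\text{every local minimum of }\varphi\text{ is strict.}\tag{2.2}$$

Fix $\varepsilon>0$ such that the sets $Z_b=\{\varphi\ge b\}$, $|b|\le\varepsilon$, are compact and homeomorphic.

For a compact set $Z$, let $Z^\circ$ consist of the points having an open neighborhood in $Z$ homeomorphic to $\mathbf R^d$. Call $Z$ *defective* if some nonzero class of degree less than $d$ vanishes on every compact subset of $Z^\circ$. This property is a topological invariant, so the next two steps prove the lemma.

*Step 1: some $Z_b$ is not defective.* For rational $s\in(-\varepsilon,\varepsilon)$ and $0\ne\gamma\in\mathbb H^*(Z_s)$ put

$$c(\gamma)=\sup\{b\in[s,\varepsilon]\mid\gamma|_{Z_b}\ne0\}.$$

By (S1) the supremum is attained, and there are countably many such numbers. Choose $b\in(-\varepsilon,\varepsilon)$ different from all of them.

A nonzero class $\alpha$ on $Z_b$ is the restriction of some such $\gamma$, and then $c(\gamma)>b$. So $\alpha|_{Z_{b'}}\ne0$ for some $b'>b$. The boundary of the manifold $\{\varphi>b\}$ has a collar [1]. Hence the inclusion $Z_{b'}\to Z_b$ is homotopic to a map into $Z_b^\circ$. The class $\alpha$ is nonzero on the compact image of that map.

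*Step 2: if $\beta(Z_0)=\infty$, then some $Z_c$ is defective.* Let $N'$ be the union of the finitely many components of $N$ that meet $Z_0$. By (S2), $\mathbb H^d(Z_0)$ is a quotient of the finite-dimensional space $\mathbb H^d_c(N')$, and the higher groups vanish. So $\mathbb H^i(Z_0)$ has infinite dimension for some $i<d$.

The manifold $\{\varphi>0\}$ is a retract of an open subset of $\mathbf R^n$ [4, IV.8]. Therefore the inclusion $Z_\varepsilon\to Z_0$ factors through a compact polyhedron, and it has finite rank in cohomology. Choose $0\ne\gamma\in\mathbb H^i(Z_0)$ vanishing on $Z_\varepsilon$, and put $c=c(\gamma)<\varepsilon$. Then $\gamma|_{Z_c}\ne0$, while $\gamma$ vanishes on all compact subsets of $\{\varphi>c\}$.

Let $A\subset Z_c^\circ$ be compact. By invariance of domain, $Z_c^\circ$ is open in $N$. So the points of $A$ with $\varphi=c$ are local minima, and by (2.2) there are finitely many. Surround them by disjoint closed $d$-discs in $Z_c^\circ$ on which $\varphi>c$ except at the centres.

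Let $A'$ be the union of $A$ with these discs, and let $V$ be the union of their interiors. Then $\varphi>c$ on the compact set $A'\setminus V$, so $\gamma$ vanishes there. Since $\mathbb H^i_c(V)=0$, (S2) gives $\gamma|_{A'}=0$. Thus $Z_c$ is defective. ∎

**LEMMA 2.5.** *Let $Y\subset\mathbf R^n\times\mathbf R$ be compact, with family of sections $\pi$, and let $(0,0)\in Y$. Suppose that $|x|<r$ and $t\le L(x)$ for all $(x,t)\in Y$, where $L\in C^1$, $L(0)=0$ and $DL(0)=0$. For $\varepsilon>0$ put*

$$P=\{(a,b)\in\mathcal A\mid r|a|+|b|<\varepsilon\},\qquad B=\{u\in\mathbf R^n\mid |u|<1/r\},\qquad\rho(a,b)=\frac a{\varepsilon-|b|},$$

*so that $(\rho,b)$ identifies $P$ with $B\times(-\varepsilon,\varepsilon)$. Then:*

(i) *The map $\rho\pi:\pi^{-1}(P)\to B$ is a trivial fibre bundle.*

(ii) *There is a locally closed semialgebraic set $T\subset P$ with $\mathbb H^*_c(T)=0$ and $\dim\mathbb H^*_c(\pi^{-1}T)=1$.*

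PROOF. (i) For $u\in B$ and $|x|<r$, the map $b\mapsto(\varepsilon-|b|)\,u\cdot x+b$ is an increasing homeomorphism of $(-\varepsilon,\varepsilon)$. Its inverse depends continuously on $(u,x)$. Hence $(x,\ell)\mapsto(\rho(\ell),x,\ell(x))$ is a homeomorphism of $\pi^{-1}(P)$ onto $B\times(Y\cap\{|t|<\varepsilon\})$.

(ii) Put $\delta=\varepsilon/r$. Choose $\eta\in(0,\varepsilon]$ such that $L(x)<\delta|x|$ for $0<|x|\le\eta/\delta$, and let

$$T=\{(a,b)\mid 0\le b<\eta(1-|a|/\delta)\}\subset P .$$

This set is homeomorphic to $\mathbf R^n\times[0,1)$, so $\mathbb H^*_c(T)=0$.

Consider the map $\pi^{-1}T\to Y$ given by $(x,\ell)\mapsto(x,\ell(x))$. Its fibre over $(x,t)$ is homeomorphic to

$$F=\{a\in O\mid a\cdot x\le t\},\qquad\text{where}\quad O=\{a\mid |a|<\delta,\ t-a\cdot x<\eta(1-|a|/\delta)\}.$$

The set $O$ is open and convex. Over $(0,0)$ the fibre is an open $n$-ball, whose $\mathbb H^*_c$ has dimension one. By (S3) it remains to show that $\mathbb H^*_c(F)=0$ over every other point.

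Let $(x,t)\ne(0,0)$ and $a\in F$. Then $x\ne0$, since otherwise $0\le t\le L(0)=0$. Moreover,

$$t<|a||x|+\eta(1-|a|/\delta)\le\max(\delta|x|,\eta).$$

If $\delta|x|\ge\eta$, this gives $t<\delta|x|$. If not, then $t\le L(x)<\delta|x|$ as well. So there is $a'$ with $|a'|<\delta$ and $a'\cdot x>t$, and this $a'$ lies in $O\setminus F$.

Thus $O\setminus F\subset O$ is an inclusion of nonempty open convex sets. It induces an isomorphism on $\mathbb H^*_c$, and (S2) gives $\mathbb H^*_c(F)=0$. ∎

**LEMMA 2.6.** *Let $B$ be an open ball, $\Delta$ an open interval, $\rho:B\times\Delta\to B$ the projection, and $U\subset B\times\Delta$ open. Let $\mathcal G$ be a complex on $B\times\Delta$ which is locally constant on $U$ and has zero stalks outside $U$. If $R\rho_!\mathcal G$ is locally constant, then $\mathcal G$ is constant on each component of $U$.*

PROOF. By (S4) and (S5), the target of the adjunction morphism

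$$\theta:\mathcal G\to\rho^!R\rho_!\mathcal G$$

is the constant complex given by some graded vector space $E$. We claim that $\theta$ is injective on stalk cohomology at each point $(u,b)\in U$.

Take an open box $U'=B'\times\Delta'\subset U$ about $(u,b)$, with projection $\rho':U'\to B'$. Let $\mathcal G'$ be the extension of $\mathcal G|_{U'}$ by zero. Naturality gives a commutative square

$$\begin{array}{ccc}\mathcal G'&\longrightarrow&\rho^!R\rho_!\mathcal G'\\ \downarrow&&\downarrow\\ \mathcal G&\overset{\theta}{\longrightarrow}&\rho^!R\rho_!\mathcal G .\end{array}$$

On $U'$ the left arrow is an isomorphism, and the top arrow is the adjunction morphism for $\rho'$. The latter is an isomorphism by (S5), because the constant complex $\mathcal G|_{U'}$ lies in the image of $\rho'^!$. At $(u,b)$ the right arrow is, up to a shift,

$$\mathbb H^*_c(\{u\}\times\Delta';\mathcal G)\longrightarrow\mathbb H^*_c(\{u\}\times\Delta;\mathcal G)=\bigoplus_\nu\mathbb H^*_c(\Delta_\nu;\mathcal G),$$

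where the $\Delta_\nu$ are the components of $U\cap(\{u\}\times\Delta)$. The complex $\mathcal G$ is constant on each interval $\Delta_\nu$. So this map is an isomorphism onto one summand, which proves the claim.

On a component $U_1$ of $U$, the image of $\theta$ in stalk cohomology is a locally constant graded subspace of $E$, hence a fixed subspace $V$. Composing $\theta$ with a graded projection $E\to V$ gives an isomorphism of $\mathcal G|_{U_1}$ with the constant complex $V$. ∎

## 3. Proofs of Theorems A, B, C, with comments

### Proof of Theorem A

We use Theorem B, which is proved independently below.

*a ⇒ b* is Lemma 2.2, and *b ⇒ d ⇒ e* is trivial.

*b ⇒ c.* Only finiteness needs proof. Mollify all functions with the same kernel. This gives systems satisfying (L1) and (L2) arbitrarily close to $\sigma$. By Lemma 2.3(ii), there are then systems $\tilde\sigma$ arbitrarily close to $\sigma$ that satisfy (MFCQ) on $M_K[\tilde\sigma]$. Lemma 2.2 gives $\beta(M)=\beta(M_K[\tilde\sigma])<\infty$.

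*c ⇒ a.* Put

$$X=\{(x,z)\in K\times[-1,1]^{m+1}\mid h_i(x)=z_i,\ g_j(x)\ge z_0,\ i\in I,\ j\in J\}.$$

Choose an open neighborhood $\Omega$ of $0$ on which $X_p=M(p)\subset\operatorname{int}K$ and $\beta(M(p))=\beta(M)$. Let $\Sigma$ be the set of $p\in\Omega$ for which $\sigma_p$ violates (MFCQ) somewhere on $M(p)$. By Lemma 2.1(ii), $\Sigma$ is relatively closed. By Lemma 2.2, the family of sections is locally trivial over $\Omega\setminus\Sigma$.

For $p\in\Sigma$, Lemma 2.1(i) provides $\bar x\in M(p)$ and

$$L=\sum\lambda_i(h_i-p_i)+\sum\mu_j(g_j-p_0),\qquad L(\bar x)=0,\quad DL(\bar x)=0 .$$

With $\lambda_0=\sum\mu_j$, the vector $\lambda=(\lambda_0,\dots,\lambda_m)$ is nonzero and (1.2) holds. So $p$ is tangent to $X$. Theorem B gives $\Sigma=\varnothing$, and in particular $0\notin\Sigma$.

*d ⇒ c under (L1).* By Lemma 2.3(i), choose a small $q\in\mathcal A^m$ such that $N=\{x\in\operatorname{int}K\mid H(x)=q(x)\}$ is empty or a manifold of dimension $n-m$. For small $\ell\in\mathcal A$, the set

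$$M(\ell,q)=\{x\in N\mid \min_jg_j(x)\ge\ell(x)\}$$

is compact and homeomorphic to $M$. Lemma 2.4 gives $\beta(M)<\infty$.

*e ⇒ c under (L1) and (L2).* The number $\beta$ is a homotopy invariant. It is finite for almost all small $p$, by Lemmas 2.3(ii) and 2.2. ∎

### Proof of Theorem B

Suppose that $\Sigma\ne\varnothing$, and let $\beta_0$ be the common value of $\beta(X_p)$.

*Step 1: a generic point of $\Sigma$.* We use a Baire argument of a kind known for sheaves with isomorphic stalks (cf. [6]).

Let $Q\subset\Omega$ be a closed ball with rational centre and radius, and let $Q'$ be the concentric closed ball of half the radius. For a graded subspace $W\subset\mathbb H^*(\pi^{-1}Q)$ of dimension $\beta_0$, put

$$\Sigma(Q,W)=\{p\in\Sigma\cap Q'\mid \text{the restriction }W\to\mathbb H^*(X_p)\text{ is injective}\}.$$

By (S1), a class that vanishes on one fibre vanishes on all nearby fibres. Hence $\Sigma(Q,W)$ is closed. Also by (S1), there are countably many pairs $(Q,W)$, and the sets $\Sigma(Q,W)$ cover $\Sigma$.

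Since $\Sigma$ is locally compact, one of these sets has an interior point $\bar p$ relative to $\Sigma$. Fix this pair $(Q,W)$. Then $\bar p$ has an open neighborhood $O\subset Q$ such that

$$W\to\mathbb H^*(X_p)\ \text{ is bijective for all }p\in\Sigma\cap O.\tag{3.1}$$

*Step 2: reduction to hyperplanes.* Take $\bar x,\lambda,L$ as in (1.2) for $\bar p$, and translate so that $\bar x=0$. Choose $e\in\mathbf R^k$ with $\lambda\cdot e=1$, and put

$$Y=\{(x,t)\mid(x,\bar p(x)+te)\in X\}.$$

This compact set satisfies the hypotheses of Lemma 2.5, and $Y_\ell=X_{\bar p+\ell e}$. From now on $\pi$ denotes the family of sections of $Y$.

Take $P,\rho,T$ from that lemma, with $\varepsilon$ so small that $\bar p+\ell e\in O$ for all $\ell\in P$. Let $U$ be the open set $\{\ell\in P\mid\bar p+\ell e\notin\Sigma\}$.

*Step 3: removing the classes of $W$.* Let $\mathcal F=R\pi_*\mathbf k$ on $P$. Its stalk cohomology at $\ell$ is $\mathbb H^*(Y_\ell)$, and it is locally constant on $U$.

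A class in $\mathbb H^i(\pi^{-1}P)$ is the same as a morphism $\mathbf k_P[-i]\to\mathcal F$. Thus a homogeneous basis of $W$, pulled back to $\pi^{-1}P$, defines a morphism from the constant complex $W_P$ to $\mathcal F$. Complete it to a distinguished triangle

$$W_P\to\mathcal F\to\mathcal G\xrightarrow{+1}.\tag{3.2}$$

By (3.1), $\mathcal G$ has zero stalks outside $U$. By (S4), it is locally constant on $U$.

The total dimension of the stalk cohomology of $\mathcal G$ at $\ell$ is the sum of the dimensions of the kernel and cokernel of $W\to\mathbb H^*(Y_\ell)$. Source and target both have dimension $\beta_0$, so this sum is *even*.

By Lemma 2.5(i) and (S3), $R\rho_!\mathcal F$ is constant. So is $R\rho_!W_P$. Hence $R\rho_!\mathcal G$ is locally constant, and Lemma 2.6 applies. On each component $U_\nu$ of $U$, the complex $\mathcal G$ is therefore constant, given by a graded vector space $V_\nu$ of even dimension.

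*Step 4: parity.* Since $\mathcal G$ vanishes outside $U$,

$$\mathbb H^*_c(T;\mathcal G)=\bigoplus_\nu\mathbb H^*_c(T\cap U_\nu)\otimes V_\nu .$$

The dimension of this space is even or infinite. On the other hand, $\mathbb H^*_c(T)=0$, so (3.2) and (S3) give

$$\mathbb H^*_c(T;\mathcal G)\cong\mathbb H^*_c(T;\mathcal F)\cong\mathbb H^*_c(\pi^{-1}T).$$

By Lemma 2.5(ii) this has dimension one, a contradiction. ∎

### Proof of Theorem C

Enlarging $\mathcal L$, we may assume that it has a basis $f_1,\dots,f_n$, with $f_1>0$ on some nonempty open set. On a smaller open set the map $(f_2/f_1,\dots,f_n/f_1)$ has constant rank, which is less than $n$. By the rank theorem there is a smooth chart $u=(u_1,u')$, from an open set $O$ onto $\mathbf R^n$, in which these quotients do not depend on $u_1$.

The map $w=(u_1^3,u')$ is a homeomorphism of $O$ onto $\mathbf R^n$. Near the compact set $K_0=\{|w|\le3\}$ define

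$$h_i=f_1w_{i+1}\quad(i\in I),\qquad g=f_1\,(2w_1-|w|^2).$$

Extend these functions smoothly to $\mathbf R^n$, with $g<0$ outside $K_0$. The feasible set is compact. At the feasible point $u=0$ we have $g=0$ and $Dg=0$, so (MFCQ) fails.

We may take $K=K_0$. For $p\in\mathcal L^{m+1}$, the quotients $\hat p_i=p_i/f_1$ are smooth functions of $w'=u'$. In the variables $w$, the set $M(p)$ is given by

$$|w|\le3,\qquad w_{i+1}=\hat p_i(w')\quad(i\in I),\qquad 2w_1-|w|^2\ge\hat p_0(w').$$

For $p=0$ this describes a ball cut by a plane through its centre, and (MFCQ) holds with respect to $w$. Lemma 2.2, applied in the variables $w$, shows that $M(p)$ is homeomorphic to $M(0)$ for small $p$. ∎

**REMARK 3.1.** Theorem A contains [9, Theorem B]. Let $\zeta$ be smooth, compactly supported and equal to one on $K$. As $p\to0$, the system $(h_i-\zeta p_i,\ g_j-\zeta p_0)$ tends to $\sigma$ in the strong $C^1$-topology, and its feasible set is $M(p)$ for small $p$. So stability in the sense of [9] implies d. Conversely, b implies stability in that sense, because a suitable strong neighborhood keeps all feasible sets inside $K$.

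**REMARK 3.2.** Conditions (L1) and (L2) serve only to prove $\beta(M)<\infty$. If this is known beforehand, for instance because $M$ is a topological manifold with boundary, then all five statements of Theorem A are equivalent for $C^1$ data. We do not know whether the two conditions can be dropped in general.

## 4. Some consequences

Theorem A applies within any class of $C^2$ data that is closed under adding affine functions. For finitely many polynomial constraints of degree at most $\nu$, where $\nu\ge1$, with compact feasible set, it shows that stability within $K$ under changes of the coefficients is equivalent to (MFCQ). For such data one can even perturb a single constraint at a time and observe only a parity.

**COROLLARY 4.1.** *Let $J$ be finite and let all $h_i,g_j$ be semialgebraic $C^1$-functions, for example polynomials. Let $M[\sigma]$ lie in the interior of a closed ball $K$. Then (MFCQ) fails at some feasible point if and only if there is one constraint with the following property: adding suitable, arbitrarily small affine functions to that constraint alone changes the parity of the Euler characteristic of the feasible set in $K$.*

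PROOF. If (MFCQ) holds throughout, no such change occurs, by Lemma 2.2.

Suppose that it fails at a point, which we take to be the origin. Choose $L$ as in (2.1), and a constraint whose multiplier $\omega$ is nonzero. Let $Y$ consist of those $(x,t)\in K\times[-1,1]$ for which $x$ is feasible once the right-hand side of that constraint is replaced by $t/\omega$. Then $t\le L(x)$ on $Y$, so Lemma 2.5 provides a set $T$ in any prescribed neighborhood of $0\in\mathcal A$.

The Euler characteristic with compact supports, $\chi_c$, extends additively to all semialgebraic sets and satisfies the Fubini formula [17, 18]

$$\chi_c(\pi^{-1}T)=\sum_{s\in\mathbf Z}s\cdot\chi_c\{\ell\in T\mid\chi(Y_\ell)=s\}.$$

The left side is $\pm1$. If $\chi(Y_\ell)\equiv\chi(Y_0)$ modulo $2$ throughout $T$, the right side would be congruent to $\chi(Y_0)\chi_c(T)=0$. So the parity changes for some $\ell\in T$. ∎

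It is noted in [9, Remark 3.6] that lower level sets can pass Kuhn–Tucker points without changing their homotopy type. Once the objective function may be tilted, every Kuhn–Tucker value is detected by the homeomorphism type, however degenerate the corresponding points are.

**COROLLARY 4.2.** *Let $J$ be finite, let $M=M[\sigma]$ be compact, and let (MFCQ) hold throughout $M$. Let $f\in C^1(\mathbf R^n,\mathbf R)$ and $c\in\mathbf R$. Then $f|_M$ has no Kuhn–Tucker point with value $c$ if and only if the sets*

$$\{x\in M\mid f(x)+\ell(x)\le c\}\tag{4.1}$$

*are mutually homeomorphic for all $\ell\in\mathcal A$ near $0$.*

PROOF. Adjoin the inequality $c-f-\ell\ge0$ to $\sigma$. Let $\Sigma$ be the set of those $\ell$, in a small open neighborhood $\Omega$ of $0$, for which the enlarged system violates (MFCQ) at a feasible point.

Since $\sigma$ satisfies (MFCQ), the new inequality has a positive multiplier in any relation from Lemma 2.1(i). We normalize this multiplier to one. It follows that $0\in\Sigma$ exactly when $f|_M$ has a Kuhn–Tucker point with value $c$. If $0\notin\Sigma$, Lemma 2.2 gives the asserted homeomorphisms.

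Conversely, suppose that the sets (4.1) are homeomorphic. By [9, Theorem A], $M$ is a topological manifold with boundary of dimension $n-m$. So Lemma 2.4 shows that these sets have finite $\beta$. For $\ell\in\Omega$ they are the sections of

$$X=\{(x,t)\in M\times[-1,1]\mid t\le c-f(x)\}.$$

For $\ell\in\Sigma$, the normalized function $L$ satisfies $t-\ell(x)\le L(x)$ on $X$, so $\ell$ is tangent to $X$. By Lemmas 2.1(ii) and 2.2, $\Sigma$ is relatively closed and the family is locally trivial over $\Omega\setminus\Sigma$. Theorem B gives $\Sigma=\varnothing$. ∎

## References

[1] M. Brown, "Locally flat imbeddings of topological manifolds", *Ann. of Math.* 75 (1962), 331–341.

[2] J.-L. Brylinski, "Transformations canoniques, dualité projective, théorie de Lefschetz, transformations de Fourier et sommes trigonométriques", *Astérisque* 140–141 (1986), 3–134.

[3] F. Chazal, V. de Silva, M. Glisse and S. Oudot, *The structure and stability of persistence modules* (Springer, 2016).

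[4] A. Dold, *Lectures on algebraic topology* (Springer, 1972).

[5] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, "The radius of metric regularity", *Trans. Amer. Math. Soc.* 355 (2003), 493–517.

[6] J. Dydak and J. Walsh, "Sheaves that are locally constant with applications to homology manifolds", in *Geometric topology and shape theory*, Lecture Notes in Math. 1283 (Springer, 1987).

[7] H. Gao, "Radon transform for sheaves", arXiv:1712.06453.

[8] M. A. Goberna and M. A. López, "Topological stability of linear semi-infinite inequality systems", *J. Optim. Theory Appl.* 89 (1996), 227–236.

[9] J. Guddat, H. Th. Jongen and J. Rückmann, "On stability and stationary points in nonlinear optimization", *J. Austral. Math. Soc. Ser. B* 28 (1986), 36–56.

[10] M. W. Hirsch, *Differential topology* (Springer, 1976).

[11] M. A. Jiménez and J.-J. Rückmann, "On equivalent stability properties in semi-infinite optimization", *Z. Oper. Res.* 41 (1995), 175–190.

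[12] H. Th. Jongen, J.-J. Rückmann and V. Shikhman, "On stability of the feasible set of a mathematical problem with complementarity problems", *SIAM J. Optim.* 20 (2009), 1171–1184.

[13] H. Th. Jongen, F. Twilt and G.-W. Weber, "Semi-infinite optimization: structure and stability of the feasible set", *J. Optim. Theory Appl.* 72 (1992), 529–552.

[14] M. Kashiwara and P. Schapira, *Sheaves on manifolds* (Springer, 1990).

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Math. J.* 29 (1962), 341–346.

[16] S. M. Robinson, "Stability theory for systems of inequalities, part II: differentiable nonlinear systems", *SIAM J. Numer. Anal.* 13 (1976), 497–513.

[17] P. Schapira, "Tomography of constructible functions", in *Applied algebra, algebraic algorithms and error-correcting codes*, Lecture Notes in Comput. Sci. 948 (Springer, 1995), 427–435.

[18] O. Ya. Viro, "Some integral calculus based on Euler characteristic", in *Topology and geometry: Rohlin Seminar*, Lecture Notes in Math. 1346 (Springer, 1988), 127–138.

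[19] G.-W. Weber, "On the topology of generalized semi-infinite optimization", *J. Convex Anal.* 9 (2002), 665–691.

[20] H. Whitney, "A function not constant on a connected set of critical points", *Duke Math. J.* 1 (1935), 514–517.
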